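# Costly builds? Still no regret! Minimax rates for bandit index tuning with creation costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit index tuner learns a linear model of index benefits and pays for every index it builds. Existing regret bounds for such tuners do not compare the resulting total with that of the best fixed configuration. Without a linear model, that comparison is known to cost about $T^{2/3}$ over $T$ rounds. We ask how much the model helps under an arbitrary workload.

We give a reduction showing that, for any memory budget, learning the model has an additive price. When one of $k$ indices can be held, each costs $c$ to build, and there are $d\le k$ features, the minimax regret is $\tilde\Theta(\sqrt{dT}+\sqrt{cT}+cd)$. A different law holds when features outnumber indices. The rate is then $\tilde\Theta(\sqrt{cT}+(c^2dT)^{1/3})$ for two indices, and $\tilde\Theta(\sqrt{kT}+(kdT)^{1/3})$ for unit cost. These rates hold for all $T\ge cd$.

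## 1 Introduction

Perera et al. [16] treat online index selection as a contextual combinatorial bandit. Each candidate index has a context vector derived from the workload, and its benefit is linear in that vector. Their objective is total workload time, which includes the time spent creating indices.

Their guarantee, inherited from C²UCB [17], handles creation time one round at a time. The cost is subtracted from an index's score unless the learner already holds that index. A competing configuration is therefore charged again in every round for the indices that the learner lacks. An administrator who builds one good configuration and keeps it pays only once, and the guarantee does not cover this competitor.

Known results place the problem between two extremes. If all benefits are revealed, regret $\sqrt T$ is attainable with creation costs included [12, 14]. With bandit feedback and no model, the rate is $T^{2/3}$ up to logarithms [9, 11]. An index tuner sees the workload but must learn $d$ weights. One could restart a full-information method at each of roughly $d$ model updates, but its bounds then add up to $\sqrt{cdT}$. Must learning and creation costs multiply in this way?

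Our contributions are as follows.

- We convert any tuner for known scores into a bandit tuner. The number of extra rebuilds is $\tilde O(d)$, and the statistical overhead is optimal up to logarithms.
- We determine the minimax regret when indices outnumber features. The two costs add.
- We give a second algorithm for the case in which features outnumber indices. It is optimal up to logarithms when either the number of indices or the creation cost is bounded, and it traces the passage from $\sqrt T$ to $T^{2/3}$.
- We prove the matching lower bounds. One of them has noiseless scores and uses the contexts themselves as noise.

## 2 Problem Formulation

There are $k$ indices and a family $\mathcal S\subseteq 2^{[k]}$ of feasible *configurations*, for example those within a memory budget. Each has at most $\ell$ members. Building index $i$ costs $c_i\ge0$, and

$$C_{cre}(s,\tilde s)=\sum_{i\in \tilde s\setminus s}c_i,\qquad C=\max_{s\in\mathcal S}C_{cre}(\emptyset,s).$$

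An *instance* is fixed in advance and is unknown to the learner. It consists of a weight vector $\boldsymbol\theta\in\mathbb R^d$ with $\|\boldsymbol\theta\|\le\sqrt d$, contexts with $\|\boldsymbol x_t(i)\|\le1$, and independent random scores $r_t(i)\in[0,1]$ with means $\mu_t(i)=\boldsymbol\theta'\boldsymbol x_t(i)$. At round $t\in[T]$, the learner:

1. chooses $s_t\in\mathcal S$;
2. observes the contexts of all indices; and
3. observes $r_t(i)$ for $i\in s_t$.

For a function $f$ of indices write $f(s)=\sum_{i\in s}f(i)$. The regret is

$$Reg=\max_{s\in\mathcal S}\sum_{t=1}^T\mu_t(s)-\mathbb E\Big[\sum_{t=1}^T\mu_t(s_t)-\sum_{t<T}C_{cre}(s_t,s_{t+1})\Big].\tag{1}$$

The initial build is free for both sides; charging for it changes (1) by at most $C$. The *minimax regret* $R^\star$ is the infimum over learners of the supremum of (1) over instances.

We assume $k,d,T\ge2$. A prime denotes transposition, $\|\boldsymbol x\|_{\boldsymbol A}^2=\boldsymbol x'\boldsymbol A\boldsymbol x$, and tildes on $O,\Omega,\Theta$ hide factors polylogarithmic in $k,d,T$. In the *single-index problem*, $\mathcal S$ consists of the singletons and every $c_i$ equals some $c\ge1$.

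*Remark 1.* Every deterministic learner, C²UCB included, has linear regret (1), even if it knows $\boldsymbol\theta$ and sees contexts before choosing. Take two indices, and let the contexts give score 1 to the index not held in the previous round and score 0 to the other. Collecting a score costs $c\ge1$, while one fixed index collects at least $(T-1)/2$.

**Theorem 1.** *Consider the single-index problem with $T\ge cd$.*

*(a) If $k\ge d$, then $R^\star=\tilde\Theta\big(\sqrt{dT}+\sqrt{cT}+cd\big)$.*

*(b) If $k<d$, put $\phi(y)=\sqrt{yT}+(y\,cdT)^{1/3}$. Then $R^\star=\tilde\Omega(\phi(c+k))$ and $R^\star=\tilde O(\phi(ck))$. These bounds match when $\min\{c,k\}=O(1)$.*

The theorem follows from Theorems 2–4 below. Corollary 1 gives a counterpart of part (a) under a memory budget.

## 3 Tuning with Known Scores

**Base tuners.** A *base tuner* $\mathcal A$ maps a list of past score vectors in $[0,1]^k$ and a random seed $z$ to a configuration. It has *guarantee* $F$ if its regret (1) is at most $F$ on every fixed sequence of $T$ score vectors. Padding with zeros extends the guarantee to shorter sequences.

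Let $F_T$ be the infimum of the achievable guarantees. Taking $\boldsymbol\theta=\boldsymbol e_1$ and writing the scores into the contexts shows that $R^\star\ge F_T$.

Lazily sampled exponential weights [12], on $N$ experts with gains in $[0,1]$ and rate $\eta$, has regret at most $\log N/\eta+\eta T$. It switches with probability at most $\eta$ per round. With configurations as experts this gives

$$F_T\le2\sqrt{\ell(\ell+C)T\log|\mathcal S|}.\tag{2}$$

**Ridge regression.** From samples $(\boldsymbol x,r)$ we form $\boldsymbol V=\boldsymbol I/d+\sum\boldsymbol x\boldsymbol x'$ and $\hat{\boldsymbol\theta}=\boldsymbol V^{-1}\sum r\boldsymbol x$. There are at most $\ell T$ samples. By the AM–GM inequality, the total growth of $\log\det\boldsymbol V$ is at most

$$D=d\log(1+\ell T).$$

If a batch of samples changes $\boldsymbol V$ to $\boldsymbol V_+$, the determinant inequality of [15, 16] states that

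$$\det\boldsymbol V_+\ge\det\boldsymbol V\,\Big(1+\sum_{\text{batch}}\|\boldsymbol x\|^2_{\boldsymbol V^{-1}}\Big).\tag{3}$$

## 4 From Known Scores to Learned Scores

A base tuner's guarantee requires inputs that are independent of its seed. Learned scores violate this, because the seed decides which indices supply the data. Redrawing the seed at each model update is not enough, since the absence of an update also carries information about it. We cancel that information with a *decoy* seed.

We also need confidence intervals without an extra factor $\sqrt d$. For this we use levels, none of which acts on its own observed scores. Each level is pessimistic about the estimates it receives and earns a bonus for improving those it passes on. The penalties and bonuses will telescope.

Set $J=\lceil\log_2T\rceil$, $\pi_j=2^{j-J}$ and $\beta=1+\sqrt{\tfrac12\log(2(J+1)kT^2)}$. Each level $j=0,\dots,J$ has its own regression, a buffer of samples, a list of score vectors, and a seed $Z=(z,u)$. The seed is drawn from the law $\zeta_j$ under which $z$ is a seed for $\mathcal A$ and $u$ is an independent Bernoulli$(\pi_j)$ flag.

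**Algorithm 1 (decoy tuning).** In round $t$:

1. Let $j_t$ be the lowest level with $u=1$. Play its proposal $\mathcal A(\text{list};z)$ and put the observed samples in its buffer. Levels above $j_t$ do nothing in this round.
2. Each level $j\le j_t$ computes, from its regression and for every $i$,
$$w^j_t(i)=\min\{1,2\beta\|\boldsymbol x_t(i)\|_{\boldsymbol V^{-1}}\},\qquad h^j_t(i)=\mathrm{clip}_{[0,1]}\big(\hat{\boldsymbol\theta}'\boldsymbol x_t(i)-\beta\|\boldsymbol x_t(i)\|_{\boldsymbol V^{-1}}\big).$$
It sets $g^j_t=h^{j-1}_t+2w^j_t$. By convention $h_t^{-1}\equiv0$ and $w_t^{-1}\equiv1$.
3. Each level $j\le j_t$ writes $a_t(z)=\mathcal A(\text{list};z)$ and
$$\lambda_t(z,u)=u\min\Big\{1,\sum_{i\in a_t(z)}\|\boldsymbol x_t(i)\|^2_{\boldsymbol V^{-1}}\Big\}.$$
With probability $\lambda_t(Z)$ it *commits*: it empties its buffer into its regression and draws a fresh seed. Otherwise it draws a decoy $Z^\circ\sim\zeta_j$ and adopts it as its seed with probability $\lambda_t(Z^\circ)$.
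4. Each level $j\le j_t$ appends $g^j_t/3$ to its list.

Each round evaluates $\mathcal A$ at most twice per level.

**Theorem 2.** *If $\mathcal A$ has guarantee $F$, then Algorithm 1 satisfies*

$$Reg\le6F+28\beta\sqrt{\ell DT}+8(C+\ell)(J+1)D+4\ell.$$

*Hence $F_T\le R^\star\le6F_T+\tilde O\big(\sqrt{\ell dT}+(C+\ell)d\big)$ for every $\mathcal S$.*

Fix a level $j$, let $\mathcal T_j=\{t:j\le j_t\}$, and let $Z_t=(z_t,u_t)$ be its seed at the start of round $t$.

We may give each level a private independent copy of all scores, which is read only when that level plays. This leaves the law of the run unchanged. Let $\mathcal G_t$ be generated by all randomness and scores of the lower levels, together with level $j$'s commit times before $t$ and the matrices $\boldsymbol V$ they produced. No level consults a higher one. Thus $\mathcal T_j$, the current list, $g_t^j$ and the function $\lambda_t$ are $\mathcal G_t$-measurable.

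**Lemma 1.** *Given $\mathcal G_t$, the seed $Z_t$ has law $\zeta_j$.*

*Proof.* We use induction. Nothing changes outside $\mathcal T_j$, and after a commit the seed is fresh. For the remaining case let $\bar\lambda=\int\lambda_t\,d\zeta_j$. For any set $E$ of seeds,

$$\Pr(\text{no commit},\,Z_{t+1}\in E\mid\mathcal G_t)=(1-\bar\lambda)\int_E(1-\lambda_t)\,d\zeta_j+(1-\bar\lambda)\int_E\lambda_t\,d\zeta_j.$$

The two terms correspond to a rejected and an adopted decoy. Their sum is $(1-\bar\lambda)\zeta_j(E)$, as required. ∎

**Lemma 2.** *We have $\mathbb E\sum_{t\in\mathcal T_j}\lambda_t(Z_t)\le4D$. The expected number of seed replacements at level $j$ is at most $8D$.*

*Proof.* Cut $\mathcal T_j$ into epochs after each commit, and let $X_e$ be the sum of $\lambda_t(Z_t)$ over epoch $e$. Treat the last buffer as committed at the horizon. Then (3) gives $\sum_e\log(1+X_e)\le D$.

Given the history through any round, the expected sum of the later $\lambda$'s in its epoch is at most 1, because it equals the expected number of later commits in that epoch. Expanding the square gives $\mathbb E\sum X_e^2\le3\,\mathbb E\sum X_e$. By Cauchy–Schwarz and $X/(1+X)\le\log(1+X)$,

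$$\Big(\mathbb E\sum X_e\Big)^2\le\mathbb E\sum\frac{X_e}{1+X_e}\cdot\mathbb E\sum X_e(1+X_e)\le4D\,\mathbb E\sum X_e.$$

This proves the first claim and bounds the expected number of commits. By Lemma 1, an adoption is no more likely than a commit. ∎

**Lemma 3.** *With probability at least $1-1/T$, we have $\mu_t-w^j_t\le h^j_t\le\mu_t$ for all $j$ and all $t\in\mathcal T_j$.*

*Proof.* Level $j$'s scores enter only $h^j$, which is read only by level $j+1$. Condition on all randomness except these scores. The contexts $\boldsymbol x_n$ in level $j$'s regression at time $t$ are then fixed, and their noises $\varepsilon_n$ are independent and centred. For $\boldsymbol x=\boldsymbol x_t(i)$,

$$(\hat{\boldsymbol\theta}-\boldsymbol\theta)'\boldsymbol x=\sum_n(\boldsymbol x'\boldsymbol V^{-1}\boldsymbol x_n)\,\varepsilon_n-\boldsymbol x'\boldsymbol V^{-1}\boldsymbol\theta/d.$$

The squared coefficients sum to at most $\|\boldsymbol x\|^2_{\boldsymbol V^{-1}}$, and the last term is at most $\|\boldsymbol x\|_{\boldsymbol V^{-1}}$ in absolute value. By Hoeffding's inequality, the absolute error exceeds $\beta\|\boldsymbol x\|_{\boldsymbol V^{-1}}$ with probability at most $1/((J+1)kT^2)$. A union bound completes the proof. ∎

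*Proof of Theorem 2.* Let $s^\star$ attain the maximum in (1). At level $j$, let $a_t^+(z)$ be the proposal after step 4, and put

$$f_t(z)=g_t^j(a_t(z))-C_{cre}(a_t(z),a^+_t(z)),$$

omitting the cost when $t=T$. Let $\tilde z$ be a seed independent of the whole run. Lemma 1, followed by the guarantee of $\mathcal A$ conditional on the run, gives

$$\mathbb E\sum_{t\in\mathcal T_j}u_tf_t(z_t)=\pi_j\,\mathbb E\sum_{t\in\mathcal T_j}f_t(\tilde z)\ge\pi_j\,\mathbb E\sum_{t\in\mathcal T_j}g^j_t(s^\star)-3\pi_jF.\tag{4}$$

If no seed is replaced in round $t$, the same level plays next, and the creation cost is the one in $f_t(z_t)$. Otherwise it is at most $C$. By Lemma 2, the expected cost not counted in (4) is at most $8C(J+1)D$.

On the event of Lemma 3,

$$\mu_t-w^{j-1}_t+2w^j_t\le g^j_t\le\mu_t+2w^j_t.$$

Off that event, each inequality fails by at most 1 per index. As $\sum_j\pi_j\le2$, this costs at most $3\ell$ in expectation. Exactly one level plays in each round, so $\sum_j\pi_j\Pr(t\in\mathcal T_j)=1$. Summing (4) over the levels yields

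$$Reg\le6F+8C(J+1)D+3\ell+2\sum_j\mathbb E\sum_{t\in\mathcal T_j}u_tw_t^j(s_t)+\mathbb E\sum_j\pi_j\sum_{t\in\mathcal T_j}(w_t^{j-1}-2w_t^j)(s^\star).$$

Since $\pi_{j+1}=2\pi_j$ and $\mathcal T_{j+1}\subseteq\mathcal T_j$, the last term telescopes to at most $\pi_0\ell T\le\ell$.

Considering separately whether the minimum in $\lambda_t$ equals 1 shows that

$$u_tw^j_t(s_t)\le2\beta u_t\sqrt{\ell\lambda_t(Z_t)}+\ell\lambda_t(Z_t).$$

By Cauchy–Schwarz and Lemmas 1 and 2, the expected sum over $\mathcal T_j$ is at most $4\beta\sqrt{\pi_j\ell DT}+4\ell D$. Finally, $\sum_j\sqrt{\pi_j}<3.5$. ∎

## 5 Few Indices and Many Features

When $d$ is large, even $d$ rebuilds are too many. Our second learner mostly stays on a *home* index and learns to predict its score. Occasionally it measures a challenger against that prediction. A measurement has a large second moment when the two indices differ persistently. Such a difference can also be exploited, and short *bets* earn enough from it to pay for that second moment. This principle of compensation comes from [6, 11].

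Consider the single-index problem with $k\le T$, and set

$$\bar D=\min\{T,\max\{D,\sqrt{kT/c}\}\},\quad L=\Big\lceil\frac T{\bar D}\Big\rceil,\quad\frac1\rho=\Big\lceil4\Big(\frac{c\bar D^2}{kT}\Big)^{1/3}\Big\rceil,\quad H=\frac L\rho,\quad\eta=\frac\rho{128H}.$$

Note that $\rho\le1/4$. Let $\mathcal B(Q,P)=\sum_i\big(Q_i/P_i-1-\log(Q_i/P_i)\big)$ be the log-barrier divergence.

**Algorithm 2 (measure and bet).** Keep one regression and a distribution $P$ on $[k]$, initially uniform. Divide time into *phases* of $H$ rounds, the last possibly shorter. In each phase:

1. Draw the home index $a\sim P$. Set $\hat G=0\in\mathbb R^k$ and $m=1$.
2. Start a *cell*. It ends after $m$ rounds, at the end of the phase, or at an *alarm*, whichever comes first. An alarm occurs when the cell's sum of $\|\boldsymbol x_t(a)\|^2_{\boldsymbol V^{-1}}$ reaches 1. The regression is frozen during the cell. Number its rounds $1,2,\dots$ and put $h_t=\mathrm{clip}_{[0,1]}(\hat{\boldsymbol\theta}'\boldsymbol x_t(a))$.
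3. Draw a challenger $i\sim P$ and one of three modes for the cell.
   - *Rest* (probability $1-2\rho$). Play $a$. Add the samples to the regression when the cell ends.
   - *Measure* (probability $\rho$). Play $i$. Add $\sum_t(r_t(i)-h_t)/(\rho P_i)$ to $\hat G_i$.
   - *Bet* (probability $\rho$). Draw $v$ uniformly from $[m]$. Let $u=m$ with probability $1/2$, and otherwise draw $u$ uniformly from $[m]$. Choose between $a$ and $i$ by a fair coin. If $v<u$, choose again after round $v$: take $i$ with probability $(1+r_v(i)-h_v)/2$ if the coin selected $i$, and with probability $1/2$ otherwise. After round $u$, choose again by a fair coin.
4. Set $m=1$ after an alarm, and $m\leftarrow\min\{2m,L\}$ otherwise. Return to step 2 unless the phase has ended.
5. Replace $P$ by the distribution $Q$ maximising $\eta\langle Q,\hat G\rangle-\mathcal B(Q,P)$.

**Theorem 3.** *Algorithm 2 satisfies $Reg=O\big((\sqrt{ckT}+(c^2kDT)^{1/3})\log T\big)$.*

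The instance is fixed, so a cell's length $n\le m$, its predictions and whether it ends in an alarm are determined before its challenger and mode are drawn. Write $e_t=\mu_t(a)-h_t$. For a cell, write $G(i)=\sum_{t\le n}(\mu_t(i)-h_t)$. Let $N$ be the total number of cells. The next lemma is proved in Appendix A.

**Lemma 4.** *Both $\mathbb EN$ and $\mathbb E\sum_{t=1}^Te_t^2$ are $O(\bar D\log T)$.*

**Lemma 5.** *Given the history before a cell and its challenger $i$, the expected score of a bet is at least*

$$\frac12\sum_{t\le n}(\mu_t(a)+\mu_t(i))+\frac{G(i)^2}{16m}-\frac18-\frac14\sum_{t\le n}e_t^2.$$

*Proof.* Put $g_t=\mu_t(i)-h_t$ and $G_t=g_1+\dots+g_t$. The challenger is selected in round $t$ with probability $1/2+g_v/4$ if $v<t\le u$, and with probability $1/2$ otherwise. Also $\mu_t(i)-\mu_t(a)=g_t-e_t$. Averaging over $v$, the gain over a fair coin is

$$\frac1{4m}\,\mathbb E_u\sum_{t\le u\wedge n}G_{t-1}(g_t-e_t).$$

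Now $\sum_{t\le u\wedge n}G_{t-1}g_t\ge(G_{u\wedge n}^2-m)/2$. Moreover,

$$\mathbb E_uG^2_{u\wedge n}\ge\frac{G_n^2}2+\frac1{2m}\sum_{t\le n}G_t^2,\qquad\sum_{t\le n}|G_{t-1}e_t|\le\frac1{4m}\sum_{t\le n}G_t^2+m\sum_{t\le n}e_t^2.$$

On substitution the terms in $\sum G_t^2$ cancel, leaving the claim. ∎

*Proof of Theorem 3.* Let $\Gamma=\mathbb E\sum_{\text{cells}}\sum_iP_iG(i)^2/m$. Phases are fixed intervals, and both home and challenger have law $P$. Lemmas 4 and 5 therefore show that the expected total score is at least

$$\mathbb E\sum_t\langle P,\mu_t\rangle+\frac\rho{16}\Gamma-O(\rho\bar D\log T).\tag{5}$$

Let $P^+$ be the result of step 5. Its optimality condition gives, for every positive distribution $Q$,

$$\eta\langle Q-P,\hat G\rangle\le\mathcal B(Q,P)-\mathcal B(Q,P^+)+\big[\eta\langle P^+-P,\hat G\rangle-\mathcal B(P^+,P)\big].$$

Put $y_i=\eta P_i\hat G_i$, so that $|y_i|\le\eta H/\rho<1/2$. Maximising over all positive vectors $P^+$ bounds the bracket by $\sum_i(-y_i-\log(1-y_i))\le\sum_iy_i^2$.

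Let $Q$ mix the best index, with weight $1-1/T$, and the uniform distribution. Its initial divergence is at most $k\log T$. Given the start of a phase, the mean of $\hat G_i$ is that phase's $\sum_t\mu_t(i)$ minus a quantity that does not depend on $i$. Hence

$$\max_i\sum_t\mu_t(i)-\mathbb E\sum_t\langle P,\mu_t\rangle\le1+\frac{k\log T}\eta+\eta\,\mathbb E\sum_{\text{phases}}\sum_i(P_i\hat G_i)^2.\tag{6}$$

A cell's contribution to $P_i\hat G_i$ has conditional mean $P_iG(i)$ and conditional second moment at most $P_i(G(i)^2+n)/\rho$. Within a phase $\sum m\le3H$, since each $m$ is either 1 or at most twice the previous cell's length. By Cauchy–Schwarz, $(\sum G(i))^2\le3H\sum G(i)^2/m$. Split $P_i\hat G_i$ into its conditional means and a martingale, and use $1/\rho\le H/m$. For each phase this gives

$$\mathbb E(P_i\hat G_i)^2\le\mathbb E\sum_{\text{cells}}P_i\Big(\frac{8H\,G(i)^2}m+\frac{2n}\rho\Big).$$

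The last term of (6) is thus at most $\rho\Gamma/16+T/(64H)$, and its first part is cancelled by (5).

There are at most $T/H\le\rho\bar D$ changes of home, and each measurement or bet adds at most four switches. By Lemma 4,

$$Reg=O\Big(\Big(\frac{kT}{\bar D\rho^2}+c\rho\bar D\Big)\log T\Big)=O\big((c^2k\bar DT)^{1/3}\log T\big).$$

The definition of $\bar D$ gives the theorem. ∎

## 6 Lower Bounds

**Theorem 4.** *In the single-index problem with $T\ge cd$ and $q=\min\{k,d\}$,*

$$R^\star=\tilde\Omega\Big(\sqrt{qT}+cq+\sqrt{cT}+(cqdT)^{1/3}+(c^2dT)^{1/3}\Big).$$

We prove each term separately. Duplicating an index does not help the learner, so a construction may use fewer than $k$ indices.

**The first three terms.** Contexts $\boldsymbol e_1,\dots,\boldsymbol e_q$ encode any $q$-armed Bernoulli bandit. Its minimax regret over $n\ge q$ pulls is $\Omega(\sqrt{qn})$ [4], which gives the first term.

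With the same contexts, give score 1 to a uniformly chosen index and 0 to the rest. With probability at least $1/2$, it is not among the first $\lfloor q/2\rfloor$ indices tried. The learner then either pays $c\lfloor q/2\rfloor$ or loses $T\ge cq$.

For the third term, use $n=\lfloor T/\lceil c\rceil\rfloor$ blocks of $\lceil c\rceil$ rounds, with zero scores afterwards. In each block a fair coin decides which of two indices scores 1, and the other scores 0. Switching inside a block cannot recover its cost, so the learner nets at most half the available score in expectation. The better index exceeds half by $\Omega(c\sqrt n)=\Omega(\sqrt{cT})$ in expectation.

**A hidden-index game.** The other two terms use an auxiliary game. Split $[T]$ into $n$ nonempty intervals, called *segments*, and choose $\chi$ uniformly among $p\ge2$ indices. In segment $j$, index $i$ has *bias*

$$\nu_j(i)=\mathrm{clip}_{[-\gamma,\gamma]}\big(W_j+\epsilon\mathbf 1\{i=\chi\}\big).$$

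The only feedback is an independent *report* on the first play of each index in each segment. Its law depends on the bias, and may also depend on the index and segment. We require the laws for biases $\nu$ and $\tilde\nu$ to have relative entropy at most $\kappa(\nu-\tilde\nu)^2/\gamma^2$. Let $i_t$ be the index played, $j(t)$ the current segment and $S$ the number of switches, and put

$$\Psi=\sum_t\big(\nu_{j(t)}(\chi)-\nu_{j(t)}(i_t)\big)+cS\ge0.$$

**Lemma 6.** *There are $\epsilon\le\gamma/2$ and a random sequence $W$ independent of $\chi$, both specified by $n,p,\gamma,\kappa,c,T$ alone, with the following property. For every learner, with probability at least $1/5$, we have $\max_j|W_j|\le\gamma/2$ and*

$$\Psi=\Omega\Big(\min\{\gamma T,(cp\gamma^2T^2)^{1/3}\}\big/\sqrt{\kappa+\log^3T}\Big).$$

The proof, in Appendix A, adapts the multiscale walk of Dekel et al. [9].

**Noise in the scores.** If $d<4$, the fourth term is $O(\sqrt{cT})$. Otherwise take $n=\lfloor d/2\rfloor$ segments of at most $L=\lceil T/n\rceil$ rounds, with $p=\min\{k,n\}$ and $\gamma=1/(4\sqrt L)$. Scores are Bernoulli$(1/2+\nu_j(i))$. Letting a report be all of an index's scores in a segment, we may take $\kappa=1$.

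When $\max_j|W_j|\le\gamma/2$, this is a valid instance, with

$$\boldsymbol x_t(i)=(\boldsymbol e_{j(t)}+\boldsymbol e_{n+i})/\sqrt2,\qquad\boldsymbol\theta=\sqrt2\Big(\sum_j(\tfrac12+W_j)\boldsymbol e_j+\epsilon\boldsymbol e_{n+\chi}\Big).$$

Its regret is the conditional mean of $\Psi$. Lemma 6 gives $R^\star=\tilde\Omega(\min\{\sqrt{dT},(cqdT)^{1/3}\})$. If the first entry is the smaller one, then $cq\ge(cqdT)^{1/3}$, and the second term of the theorem suffices.

**Noise in the contexts.** For the last term we need noise that persists for about $c$ rounds. We supply it through contexts made of fair coins, and let $\boldsymbol\theta$ select the coins that count.

Put $M=\lceil20\log T\rceil$. If $d<2M$, the last term is $\tilde O(\sqrt{cT})$. Otherwise take $p=2$ and $n=\lfloor d/(2M)\rfloor$. Cut time into blocks of $\lceil c/2\rceil$ rounds, the last possibly shorter. Group them into $n$ segments of at most $L=O(T/(cn))$ blocks each. Set $\gamma=1/(32\sqrt{L\log(eT)})$.

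For each segment and index, draw $M$ independent uniform strings $\xi\in\{-1,1\}^L$, and give each its own coordinate. In block $b$ of the segment, that index's context has entry $(1+\xi_b)/(2\sqrt M)$ in each of these coordinates and zeros elsewhere. The contexts are thus independent of $(\chi,W)$.

Let $B_\nu$ be the law of $L$ independent signs, each positive with probability $1/2+\nu$. Its density relative to the uniform law is $f_\nu(\xi)=\prod_b(1+2\nu\xi_b)$. Call $\xi$ *typical* if $|\sum_b\xi_b|\le1/(8\gamma)$.

Independently *mark* each typical string with probability $f_\nu(\xi)/4$, where $\nu=\nu_j(i)$. Among each group of $M$ strings, select the first marked one, or the first one if none is marked. Let $\boldsymbol\theta$ equal $\sqrt M$ in the selected coordinates and 0 elsewhere. Then $\|\boldsymbol\theta\|^2=2nM\le d$ and all means lie in $\{0,1\}$. The scores equal their means.

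For typical $\xi$ and $|\nu|\le\gamma$,

$$\Big|\frac{\partial}{\partial\nu}\log f_\nu(\xi)\Big|=\frac{|2\sum_b\xi_b-4\nu L|}{1-4\nu^2}\le\frac1{2\gamma}.$$

The marking probability therefore lies in $[1/8,1/2]$ and is $1/(4\gamma)$-Lipschitz in $\nu$. Each mark contributes relative entropy at most $(\nu-\tilde\nu)^2/\gamma^2$. Condition on all strings and regard a group's marks as its report, which determines its scores. Lemma 6 with $\kappa=M$ gives

$$\mathbb E\Psi=\tilde\Omega\big(\min\{\sqrt{cdT},(c^2dT)^{1/3}\}\big)=\tilde\Omega\big((c^2dT)^{1/3}\big).$$

It remains to compare $\Psi$ with regret. Condition on $(\chi,W)$. By Hoeffding's inequality, $B_\nu$ gives atypical strings probability at most $T^{-4}$. Each string is therefore marked with probability at least $1/5$, and a group has no mark with probability at most $T^{-4}$.

Given that there is a mark, the selected string has law $B_\nu$ conditioned on being typical. It is independent of its position and of the other strings. Redrawing every selected string independently from its $B_\nu$ thus changes the joint law of strings and selected positions by at most $2T^{-3}$ in total variation.

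Let $\bar\imath_t$ be the index played in the first round of the block containing $t$, and put

$$Y=\sum_t\big[(\mu_t-\nu_{j(t)})(\chi)-(\mu_t-\nu_{j(t)})(\bar\imath_t)\big].$$

After the redraw, a block's selected signs are independent of $\bar\imath_t$, so $Y$ has mean zero. As $|Y|\le2T$, the original law has $\mathbb EY\ge-8T^{-2}\ge-2$.

There are at most $cS/2$ rounds with $i_t\ne\bar\imath_t$. In each, replacing $\bar\imath_t$ by $i_t$ changes the summand of $Y$ by at most $3/2$. The expected regret against $\chi$ is therefore at least

$$\mathbb E[\Psi+Y-3cS/4]\ge\mathbb E\Psi/4-2.$$

Since $R^\star=\Omega(1)$, the constant is absorbed. This proves Theorem 4. ∎

*Proof of Theorem 1.* Theorem 4 gives both lower bounds. The upper bound in (a) is Theorem 2 combined with (2). The upper bound in (b) is Theorem 3. ∎

The overhead in Theorem 2 is also optimal for larger configurations.

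**Corollary 1.** *Take a memory budget $\ell$, with $\ell d$ indices of size 1 and $d$ indices of size $\ell$. Let creation cost be proportional to size. If $T\ge(C+\ell)d$, then*

$$R^\star=\tilde\Theta\big(F_T+\sqrt{\ell dT}+Cd\big).$$

*Proof.* Theorem 2 gives the upper bound, since $\ell d\le\sqrt{\ell dT}$, and it gives $R^\star\ge F_T$. With zero contexts on the small indices, the argument for the term $cq$ gives $\Omega(Cd)$.

Now give zero contexts to the large indices, and assign each of $\boldsymbol e_1,\dots,\boldsymbol e_d$ to $\ell$ small ones. After filling unused slots arbitrarily, a learner becomes a strategy for a $d$-armed bandit with $\ell T$ pulls and no larger regret. This gives $\Omega(\sqrt{\ell dT})$. ∎

## 7 Related Work

**Index tuning.** Bruno and Chaudhuri [5] account for creation costs online, using optimiser estimates of benefit. Perera et al. [16] learn benefits with C²UCB [17]. Takemura et al. [19] obtain the rate $\tilde O(d\sqrt{\ell T}+d\ell)$ for that semi-bandit model, which is optimal when the number of arms is unrestricted. Their comparator changes every round, and movement is free.

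**Bandits with switching costs.** Dekel et al. [9] proved the $T^{2/3}$ lower bound. Gan [11] determined its logarithmic factor, and Dong and Tan [10] treat combinatorial actions. Cesa-Bianchi et al. [6] characterise the feedback graphs that permit $\sqrt T$ regret. None of these models has contexts. Our bets adapt Gan's detours and are related to the steering of [6]. The predicted baseline and the cells ended by alarms are what produce the dependence on $d$. The log-barrier update is standard [20].

**Learned models with movement costs.** The closest model we know is that of Ramesh et al. [18]. They combine Gaussian process confidence bounds with a metrical task system algorithm. Their problem is episodic, the model is updated between episodes, and the guarantee carries a multiplicative factor against the offline optimum. We treat one uninterrupted run and obtain matching bounds on additive regret.

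**Techniques.** Independence through levels is due to Auer [3] and Chu et al. [7]; our telescoping bonuses replace their elimination step. Rare updates governed by a determinant come from [1], and sampling by online leverage appears in [8]. Lazy sampling that preserves a prescribed law goes back to [12, 14], and Asi et al. [2] use an auxiliary sample in such a scheme for privacy. Our string selection is rejection sampling from shared randomness, as in [13].

## 8 Discussion and Future Avenues

**The remaining regime.** When $k<d$ and both $c$ and $k$ grow, the bounds of Theorem 1(b) differ by up to $\sqrt{\min\{c,k\}}$, apart from logarithms. We have not determined the rate there.

**Modelling assumptions.** Scores are additive over indices, and the workload does not react to the learner. The second assumption cannot simply be dropped: a reactive workload can run the construction of Remark 1 against a randomised learner too. Index interactions are not covered.

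**Practice.** Our results are theoretical, and we have not evaluated the algorithms on a database system. Algorithm 1 runs in polynomial time whenever its base tuner does.

## 9 Conclusions

A linear model makes $\sqrt T$ regret against the best fixed configuration attainable with every index build paid for. When indices outnumber features, learning the model adds the usual statistical term and about $d$ rebuilds, and both are necessary. When features are the more numerous, a cube-root dependence on $d$ connects this rate to that of bandits without a model.

## Appendix A: Remaining Proofs

*Proof of Lemma 4.* If $\bar D<D$, then $\bar D=T$ and the claims are trivial. So assume $\bar D\ge D$.

A cell rests with conditional probability at least $1/2$. By (3), a resting cell that ends in an alarm at least doubles $\det\boldsymbol V$. The expected number of alarms is therefore at most $2D/\log2\le3D$.

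Between consecutive resets of $m$, all but $\lceil\log_2L\rceil+1$ cells have length $L$. There are at most $\rho\bar D+1$ phases. Hence

$$\mathbb EN\le T/L+(\lceil\log_2L\rceil+1)(3D+\rho\bar D+1)=O(\bar D\log T).$$

Put $\boldsymbol\delta=\hat{\boldsymbol\theta}-\boldsymbol\theta$ and $\Phi=\|\boldsymbol\delta\|^2_{\boldsymbol V}$, so that initially $\Phi\le1$. Let the rows of $\boldsymbol X$ be a cell's home contexts, and let $\boldsymbol X_0$ omit the last row. The alarm rule gives $\boldsymbol X_0\boldsymbol V^{-1}\boldsymbol X_0'\preceq\boldsymbol I$.

If the cell rests, then $\boldsymbol V_+=\boldsymbol V+\boldsymbol X'\boldsymbol X$ and $\boldsymbol V_+\boldsymbol\delta_+=\boldsymbol V\boldsymbol\delta+\boldsymbol X'\boldsymbol\varepsilon$. Here $\boldsymbol\varepsilon$ is conditionally centred, with covariance at most $\boldsymbol I$. Since $\boldsymbol V_+\succeq\boldsymbol V+\boldsymbol X_0'\boldsymbol X_0$, the Woodbury identity gives

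$$\boldsymbol V\boldsymbol V_+^{-1}\boldsymbol V\preceq\boldsymbol V-\boldsymbol X_0'(\boldsymbol I+\boldsymbol X_0\boldsymbol V^{-1}\boldsymbol X_0')^{-1}\boldsymbol X_0\preceq\boldsymbol V-\tfrac12\boldsymbol X_0'\boldsymbol X_0.$$

The conditional mean of $\Phi_+$ is thus at most

$$\Phi-\tfrac12\|\boldsymbol X_0\boldsymbol\delta\|^2+\operatorname{tr}(\boldsymbol I-\boldsymbol V_+^{-1}\boldsymbol V)\le\Phi-\tfrac12\|\boldsymbol X_0\boldsymbol\delta\|^2+\log\frac{\det\boldsymbol V_+}{\det\boldsymbol V}.$$

So the expected sum of $\|\boldsymbol X_0\boldsymbol\delta\|^2$ is at most $2(1+D)$ over resting cells, and at most $4(1+D)$ over all cells. Clipping only reduces errors, and the last round of a cell contributes at most 1. Therefore $\mathbb E\sum_te_t^2\le\mathbb EN+4(1+D)$. ∎

*Proof of Lemma 6.* Set

$$\Lambda=\lfloor\log_2n\rfloor+1,\qquad\sigma^2=\frac{\gamma^2}{8\Lambda\log(40n)},\qquad K=\kappa+4\Lambda^2\log(40n),$$

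$$S_0=\max\{1,(p\gamma^2T^2/c^2)^{1/3}\},\qquad\epsilon=\gamma\min\Big\{\frac12,\sqrt{\frac p{24KS_0}}\Big\}.$$

Let $j^-$ be $j$ minus the largest power of two dividing $j$. Put $W_0=0$, and let the increments $W_j-W_{j^-}$ be independent $\mathcal N(0,\sigma^2)$ variables. Each $W_j$ has variance at most $\Lambda\sigma^2$, so $\max_j|W_j|>\gamma/2$ with probability at most $1/20$. Intervals $(j^-,j]$ of equal length are disjoint, so any point lies in at most $\Lambda$ of them.

Modify the learner so that it stops switching after $\lfloor S_0\rfloor$ switches. Let $b_j$ be the first index it plays in segment $j$. Just after that choice, add $U_j=W_j+\epsilon\mathbf 1\{b_j=\chi\}$ to the transcript. Set $U_0=0$ and $b_0=0$. Let $\mathbb P_i$ be the law of the transcript given $\chi=i$, and $\mathbb P_0$ its law when no index is favoured.

Given the preceding transcript, these laws differ in two ways.

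- The Gaussian $U_j-U_{j^-}$ has its mean shifted by $\epsilon(\mathbf 1\{b_j=i\}-\mathbf 1\{b_{j^-}=i\})$. Each switch affects at most $\Lambda$ values of $j$, and at most $\Lambda$ values have $j^-=0$. At most $(2S_0+1)\Lambda$ pairs $(i,j)$ therefore have a nonzero shift.
- The report of an index $b$ in segment $j$ has its bias shifted by at most $\epsilon\,|\mathbf 1\{b=i\}-\mathbf 1\{b_j=i\}|$. At most $S_0$ reports have $b\ne b_j$, and each is shifted for at most two values of $i$.

The chain rule gives

$$\sum_i\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)\le\epsilon^2\Big(\frac{(2S_0+1)\Lambda}{2\sigma^2}+\frac{2S_0\kappa}{\gamma^2}\Big)\le\frac{3S_0K\epsilon^2}{\gamma^2}\le\frac p8.$$

At most one index is played in more than $T/2$ rounds. By the inequalities of Pinsker and Jensen, $\chi$ is such an index with probability at most $1/p+1/4\le3/4$.

With probability at least $1/4$, the original learner therefore either switches more than $S_0$ times or misses $\chi$ in at least $T/2$ rounds. With probability at least $1/5$, we also have $\max_j|W_j|\le\gamma/2$. No bias is then clipped, and $\Psi\ge\min\{cS_0,\epsilon T/2\}$.

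Finally, $cS_0\ge(cp\gamma^2T^2)^{1/3}$ and $\gamma T\sqrt{p/S_0}=\min\{\gamma T\sqrt p,(cp\gamma^2T^2)^{1/3}\}$. Since $K=O(\kappa+\log^3T)$, the lemma follows. ∎
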